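# Rank-based causal structure learning with incoherent hidden variables of any strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the Markov equivalence class of a sparse directed acyclic graph from $n$ transelliptical observations of $p$ variables, when hidden variables act on many of them. Frot, Nandy and Maathuis estimate the conditional precision matrix at the entrywise rate $\sqrt{p\log p/n}$, for $p<n$ and confounding of bounded strength. Suppose that this matrix has bounded degree and eigenvalues in $[1/M,M]$, and that the effective number $\bar h\ge1$ of hidden variables, a measure of incoherence, is at most a small multiple of $p$. Given bounds on these quantities, our rank-based estimator has error of order $\sqrt{\bar h\log p/n}$ at bounded strength and $\bar h\sqrt{\log p/n}$ at any strength, also when $p\gg n$. Under strong faithfulness it recovers the equivalence class. No estimator improves the second rate by more than a factor $p^{\eta}$, up to logarithms, provided that $\bar h\ge p^\eta$, $\bar h^2\le n\le p^A$ and $M$ is a large enough constant depending on $\eta$ and $A$. In particular, strong confounding can make the transelliptical problem polynomially harder than the Gaussian one.

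## 1. Introduction

Most methods for learning a causal directed acyclic graph (DAG) assume that all common causes have been measured. Frot, Nandy and Maathuis (2019), FNM henceforth, allow hidden variables whose direct effects are spread over many observed variables. The observed precision matrix is then a sparse matrix $K$ minus a low-rank matrix. They estimate $K$ and pass it to a structure learning algorithm. Their theory covers sub-Gaussian data and also transelliptical data, where each variable is seen through an unknown increasing transformation.

Two restrictions separate this theory from the gene expression studies that motivate it. First, it needs $p=O(n^{1-a})$ for some $a>0$. Second, its constants depend on the spectral norm of the observed correlation matrix $\Sigma$. A single hidden variable with an effect of constant size on a constant fraction of the genes makes that norm of order $p$.

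We remove both restrictions. Let $d$ bound the degree of $K$, and let $\bar h$ be $p$ times a bound on the leverages of the low-rank part. For perfectly spread effects, $\bar h$ is the number of hidden variables. If $K$ has a bounded spectrum and $d\bar h\le p/1296$, we estimate $K$ entrywise at the rate
$$
\Big(d+\sqrt{d\bar h}+\bar h\sqrt{\|\Sigma\|_2/p}\Big)\sqrt{\frac{\log p}{n}} .
$$
Since $\|\Sigma\|_2\le p$, this covers any mixture of weak and strong hidden variables. It needs no irrepresentability condition, no eigengap and no moments. The equivalence class is recovered once the relevant non-zero partial correlations exceed a multiple of $d$ times this rate.

The last term grows with the strength of the confounding, and one might blame Kendall's tau for it. Our second result shows that the cause lies in the model. With no limit on strength, every procedure can miss an edge of size $\min\{1/4,\,p^{-\eta}\bar h/\sqrt n\}$, provided that $\bar h\ge p^\eta$, $n$ is polynomial in $p$, and the spectral bound on $K$ is a large enough constant. As a consequence, there are classes with $n=p^{3/2}$ in which the graph is consistently recoverable from Gaussian data but not from transelliptical data.

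## 2. Preliminaries

### 2.1. Graphical Models Terminology

DAGs with the same d-separations form a Markov equivalence class, which is represented by a completed partially directed acyclic graph (CPDAG). We use one fact about the PC algorithm. If its queries are answered by d-separation in a DAG of maximum degree $q$, it returns the CPDAG and never conditions on more than $q$ variables (Spirtes et al., 2000; Kalisch and Bühlmann, 2007).

### 2.2. Background on Transelliptical Distributions

A vector $X\in\mathbb R^p$, $p\ge2$, is *transelliptical* with latent correlation matrix $\Sigma\succ0$ if
$$(f_1(X_1),\dots,f_p(X_p))^T\overset d=\xi\,\Sigma^{1/2}U$$
for strictly increasing functions $f_j$. Here $\Sigma$ has unit diagonal, $U$ is uniform on the sphere, and $\xi>0$ is independent of $U$.

Let $\hat T$ be the sample Kendall matrix of $n\ge2$ observations, and put $\hat\Sigma=\sin(\frac\pi2\hat T)$ entrywise. For $\alpha\in(0,1)$ let $\lambda=\sqrt{\log(2p/\alpha)/n}$. There is an absolute constant $C_1\ge1$ such that, with probability at least $1-2\alpha$,
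$$
\|\hat\Sigma-\Sigma\|_\infty\le C_1\lambda,\qquad
\|\hat\Sigma-\Sigma\|_2\le C_1\big(\sqrt{p\|\Sigma\|_2}\,\lambda+p\lambda^2\big). \tag{1}
$$
Here $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_2$ is the spectral norm. The first bound follows from Hoeffding's inequality for U-statistics and a union bound. The second is Theorems 2.2 and 2.3 of Wegkamp and Zhao (2016); see also Han and Liu (2017).

## 3. Problem Statement and Suggested Work

### 3.1. Setup and Notations

As in Setting 2 of FNM, the vector $(X_O,X_H)$ is transelliptical, and we observe $n$ independent copies of $X_O\in\mathbb R^p$. Let $\Sigma$ be the latent correlation matrix of $X_O$. Partition the inverse of the joint latent correlation matrix into blocks $K$, $K_{OH}$, $K_{HO}$ and $K_H$. Then
$$
\Omega:=\Sigma^{-1}=K-L,\qquad L=K_{OH}K_H^{-1}K_{HO}\succeq0 .
$$

Given $X_H$, the transformed observed variables follow a linear structural equation model on a DAG $\mathcal G_O$, with scatter matrix $K^{-1}$. Our targets are $K$ and the CPDAG $\mathcal C_O$ of $\mathcal G_O$. We write $\rho_{ij|S}$ for the partial correlations computed from $K^{-1}$. Uncorrelated coordinates of a non-Gaussian elliptical vector are dependent, so we express faithfulness through these partial correlations.

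Let $P$ be the orthogonal projector onto the range of $L$. Let $\nu>0$ be an upper bound on the leverages $P_{jj}$, and put $\bar h=\nu p$. Taking traces gives $\operatorname{rank}(L)\le\bar h$.

The unit $\ell_1$ and $\ell_2$ balls are $\mathbb B_1$ and $\mathbb B_2$, the all-ones vector is $\mathbf 1$, and $\|Z\|_{\rm col}=\max_j\|Ze_j\|_2$.

### 3.2. Suggested Estimator

The estimator takes as input $\nu$, a bound $d$ on the degree of $K$, and a bound $M$ on $\|K\|_2$.

We first estimate $\Omega$. Each of its columns is a sparse vector plus a vector of small Euclidean norm. We therefore set
$$
\mathcal U=\sqrt d\,\mathbb B_1+\sqrt\nu\,\mathbb B_2,\qquad
\mathcal F=\{Y=Y^T:\ \|Y\|_2\le M,\ Ye_j\in M\mathcal U\text{ for all }j\},
$$
and measure residuals in the norm
$$
[Z]=\max\big\{\sqrt d\,\|Z\|_\infty,\ \sqrt\nu\,\|Z\|_{\rm col},\ \sqrt{d\nu}\,\|Z^T\|_{\rm col},\ \nu\|Z\|_2\big\}.
$$

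We then remove $L$ with the ridge filter $\Psi_r(D)=rD(D+rI)^{-1}$. This filter caps large eigenvalues at $r$ and barely changes small ones, so no rank has to be chosen. Let $\mathrm{HT}_\tau$ set to zero all entries of magnitude at most $\tau$.

**Algorithm 1.** *Input:* $\hat\Sigma$, the bounds $d,\nu,M$, and tuning parameters $\delta,c>0$.

1. Compute $\hat\Omega\in\arg\min_{Y\in\mathcal F}[\hat\Sigma Y-I]$.
2. Set $K^0=0$, $b_0=M$ and $t_*=\max\{0,\lceil\log_2(M/\delta)\rceil\}$. For $0\le t<t_*$ put
$$
w_t=\delta+b_t/36,\qquad \tau_t=\delta+9w_t,\qquad b_{t+1}=2\tau_t,
$$
$$
K^{t+1}=\mathrm{HT}_{\tau_t}\big(K^t-\Psi_{2w_t/\nu}(K^t-\hat\Omega)\big).
$$
Let $\hat K=K^{t_*}$.
3. Compute partial correlations $\hat\rho_{ij|S}$ from $\hat K^{-1}$. Run PC, declaring a separation when $|\hat\rho_{ij|S}|\le c/2$, and call the result $\hat{\mathcal C}_O$.

If a step is undefined, its output is arbitrary. Step 1 is a semidefinite program of polynomial size and does not need $\hat\Sigma\succeq0$. Step 2 costs $t_*$ matrix inversions.

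### 3.3. Previous Work

*Penalised likelihood.* FNM combine the estimator of Chandrasekaran et al. (2012) with greedy equivalence search. Recent guarantees in this line still need $n\gtrsim p$. Yu and Honorio (2026) recover a DAG with $s$ edges and $r$ confounders from $n\gtrsim\max\{s\log p,rp\}$ samples. Peng and Shen (2026) treat contaminated Gaussian data and prove lower bounds near the isotropic model.

*Weak confounding.* Ren and Zhou (2012) and Ren et al. (2015) reach the rate $\sqrt{\log p/n}$ for light-tailed data. They assume that $\Sigma$ has a bounded spectrum and that $L$ is small enough to be ignored.

*Spectral and factor methods.* Shah et al. (2020) combine right singular vector projection with PC when $p\gg n$. They allow strong confounding and elliptical data, as do Fan, Liu and Wang (2018), but neither paper allows unknown marginal transformations. Methods that start from an entrywise accurate pilot could be given Kendall's matrix. Those we know require pervasive factors (Fan, Wang and Zhong, 2018) or place the sparsity on the covariance matrix (Chai and Fan, 2024). For CPDAG recovery in the model of Section 3.1, we know of no guarantee beyond FNM's, and of no lower bound that reflects the strength of confounding.

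Several of our ingredients are borrowed. Step 1 adapts the CLIME argument of Cai et al. (2011) to the sparse-plus-dense vectors of Chernozhukov et al. (2017). Step 2 follows the decreasing-threshold scheme of Netrapalli et al. (2014), with a ridge filter in place of a rank projection. Conditions of the form $\nu d\lesssim1$ appear there and in Hsu et al. (2011). Running PC on rank correlations is due to Harris and Drton (2013).

## 4. Theoretical Results

The assumptions are listed after the two theorems. Proofs are in Appendix A.

**Theorem 4.1.** *Assume (B1)–(B4). Let $n,p\ge2$ and $\alpha\in(0,1)$, and run Algorithm 1 with*
$$
\delta=9C_1M^2\Big(d+\sqrt{d\bar h}+\bar h\sqrt{\theta/p}\Big)\sqrt{\frac{\log(2p/\alpha)}n}.
$$
*With probability at least $1-2\alpha$, the support of $\hat K$ is contained in that of $K$, and*
$$\|\hat K-K\|_\infty\le41\delta .$$
*If (B5) also holds and $c>164Md\delta$, then $\hat{\mathcal C}_O=\mathcal C_O$ on the same event.*

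**Theorem 4.2.** *Let $M\ge4$, $\nu\le1/2592$ and $\ell=\log(100np)$. Let $h$ be the smallest even integer with $h\ge4\ell\,(100np)^{48/M}$. Suppose that the integer $m$ and the number $\gamma$ satisfy*
$$
\frac1\nu\le m\le\frac{p-2}h,\qquad 0<\gamma\le\min\Big\{\frac12,\ \frac{M\nu m}{32h\sqrt n}\Big\}.
$$
*Then there are two families $\mathcal P_0,\mathcal P_1$ of transelliptical models, with $h$ hidden variables and $\mathbb E\xi^2<\infty$, that have the following properties.*

1. *All the models satisfy (B1)–(B5) with $d=2$, $\theta=2m+3$, $q=1$ and $c=2\gamma/3$.*
2. *In $\mathcal P_0$ the DAG is empty and $K_{12}=0$. In $\mathcal P_1$ its only edge is $1\to2$, and $K_{12}=-\gamma$.*
3. *Every test between the families based on $n$ observations errs with probability at least $3/8$ under some model.*

The assumptions are as follows.

- **(B1)** (Sparsity) Each row of $K$ has at most $d$ non-zero entries.
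- **(B2)** (Incoherence) $\max_jP_{jj}\le\nu$ and $\nu d\le1/1296$.
- **(B3)** (Conditional spectrum) $M^{-1}I\preceq K\preceq MI$.
- **(B4)** (Strength) $\|\Sigma\|_2\le\theta$. This always holds with $\theta=p$.
- **(B5)** (Strong faithfulness) $\mathcal G_O$ has maximum degree at most $q$. For $|S|\le q$, we have $\rho_{ij|S}=0$ if $S$ d-separates $i$ and $j$, and $|\rho_{ij|S}|\ge c$ otherwise, where $0<c\le1$.

**Comparison with FNM.** Their assumption (A1) includes $\xi(L)\mu(K)\le C^2/6$, where $\xi(L)$, $\mu(K)$ and $C\le1/3$ are defined in Chandrasekaran et al. (2012). For the smallest admissible $\nu$ and $d$ we have $\xi(L)\ge\sqrt\nu$ and $\mu(K)\ge\sqrt d$, so (B2) follows. We use none of the other parts of (A1), which constrain the Fisher information and the smallest non-zero eigenvalue of $L$.

With the constants in (A1) held fixed, $\theta$ is bounded. Their remaining assumptions make $d$ and $M$ polylogarithmic in $n$, and give $p=O(n^{1-a})$ and $1/c=O(n^{d_2})$ with $2d_2<a$. Theorem 4.1 with $\alpha=1/n$ therefore gives consistency throughout their regime. For bounded $M$ and $\theta$, it replaces their rate $\sqrt{p\log p/n}$ by $(d+\sqrt{d\bar h})\sqrt{\log p/n}$.

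Beyond their regime, take $\theta=p$. Under (B1)–(B3) and (B5), the CPDAG is consistently estimated at any strength as soon as
$$
M^6d^2(d+\bar h)^2\log(np)=o(nc^2).
$$
For fixed $M,d,\bar h$ and $c$, this asks only that $\log p=o(n)$.

The proof uses the distribution only through (1). For a sub-Gaussian vector with bounded parameter, the sample covariance matrix satisfies (1) with $\|\Sigma\|_2$ replaced by $1$ and a constant depending on that parameter (Vershynin, 2012). Theorem 4.1, with that constant and $\theta=1$ in $\delta$, thus covers FNM's sub-Gaussian setting too.

**Optimality.** Let $\mathcal R$ be the infimum of all $\epsilon$ for which some estimator satisfies $\mathbb P(\|\hat K-K\|_\infty>\epsilon)\le1/3$ under every model obeying (B1)–(B3). Suppose that $d\ge2$, $M\ge4$ and $\bar h\ge2h$, with $h$ as in Theorem 4.2. Then $m=\lfloor(p-2)/h\rfloor\ge p/(2h)\ge1/\nu$ is admissible. An estimator with error below $\gamma/2$ yields a test, so the two theorems give
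$$
\min\Big\{\frac14,\ \frac{M}{128h^2}\,\frac{\bar h}{\sqrt n}\Big\}\ \le\ \mathcal R\ \le\ C_2M^2(d+\bar h)\sqrt{\frac{\log p}n} \tag{2}
$$
for an absolute constant $C_2$. Fix $d$ and let $n\ge\bar h^2$.

- If $n\le p^A$ and $M>96(A+1)/\eta$ is a constant, then $128h^2\le p^\eta$ for large $p$. The two sides of (2) differ by a factor $O(p^\eta\sqrt{\log p})$.
- If $M=\log(100np)$, then $h=O(\log(np))$, and the two sides differ only by logarithmic factors.

In both cases the same conclusion holds for the smallest $c$ at which the CPDAG can be recovered.

**Separation from the Gaussian model.** For untransformed Gaussian data with $n/p$ large, the inverse sample covariance matrix is within $O_P(M\sqrt{p/n})$ of $\Omega$ in spectral norm, whatever the value of $\|\Sigma\|_2$. Using it as $\hat\Omega$ in Step 2 gives an entrywise error of the same order, by Lemma A.3.

Now take $d=2$, $\nu=1/2592$, $M=1000$, $c=1/3$ and $n=\lceil p^{3/2}\rceil$. The Gaussian CPDAG is consistently recoverable, by Lemmas A.3 and A.4. Yet $h^2=o(p^{1/4})$, so Theorem 4.2 applies with $\gamma=1/2$ for large $p$. No method is then uniformly consistent for transelliptical data, although $p=O(n^{2/3})$.

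## 5. Discussion

Under sparsity, incoherence and a bounded conditional spectrum, ranks suffice to remove hidden variables of any strength in high dimensions. The cost of strength has a simple source. A very dispersed radius, combined with unknown margins, leaves only the signs of the data informative. A strong hidden variable can then give a whole block of variables the same sign, which erases the linear relation that would have revealed a weak hidden variable.

Several questions remain open. The bounds nearly match for the class of unrestricted strength, but leave a gap when $\theta\ll p$ or $M$ is small. The least favourable radial law depends on $n$ and $p$, so the lower bound does not apply to a fixed family such as Gaussian copulas. Finally, Algorithm 1 needs the bounds $d,\nu,M$ and $c$. We have not studied their data-driven choice or the numerical performance of the method.

## Appendix A. Proofs

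### A.1. Proof of Theorem 4.1

The four lemmas below are deterministic and assume (B1)–(B3). Let $\mathcal V=\mathbb B_1\cup\sqrt\nu\,\mathbb B_2$. For symmetric $W$ define
$$
N(W)=\sup_{v,v'\in\mathcal V}|v^TWv'|=\max\big\{\|W\|_\infty,\ \sqrt\nu\,\|W\|_{\rm col},\ \nu\|W\|_2\big\}.
$$

**Lemma A.1.** *Let $E=\hat\Sigma-\Sigma$ be symmetric, and put $\Delta=d\|E\|_\infty+2\sqrt{d\nu}\,\|E\|_{\rm col}+\nu\|E\|_2$. Then $N(\hat\Omega-\Omega)\le3M^2\Delta$.*

*Proof.* We have $0\prec\Omega\preceq K$ and $0\preceq L\preceq K$, so both matrices have norm at most $M$. Moreover,
$$\|Ke_j\|_1\le\sqrt d\,\|Ke_j\|_2\le M\sqrt d,\qquad \|Le_j\|_2=\|LPe_j\|_2\le M\sqrt\nu .$$
Hence $\Omega\in\mathcal F$.

Three facts follow from the definitions.

- Every $Y\in\mathcal F$ maps $\mathcal V$ into $M\mathcal U$.
- For $u,u'\in\mathcal U$ we have $|u^TEu'|\le\Delta$.
- $[Z]$ is the supremum of $|u^TZv|$ over $u\in\sqrt d\,\mathbb B_1\cup\sqrt\nu\,\mathbb B_2$ and $v\in\mathcal V$. Thus $[Z]\le\sup_{u\in\mathcal U,v\in\mathcal V}|u^TZv|\le2[Z]$.

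By optimality, $[\hat\Sigma\hat\Omega-I]\le[\hat\Sigma\Omega-I]=[E\Omega]\le M\Delta$. Now use the identity
$$
\hat\Omega-\Omega=\Omega(\hat\Sigma\hat\Omega-I)-\Omega E\hat\Omega .
$$
For $v,v'\in\mathcal V$, both $\Omega v$ and $\hat\Omega v'$ lie in $M\mathcal U$. Therefore $|v^T(\hat\Omega-\Omega)v'|\le2M\cdot M\Delta+M^2\Delta$. ∎

**Lemma A.2.** *Let $w>0$, and let $W$ be symmetric with $\sqrt\nu\,\|W\|_{\rm col}\le w$ and $\nu\|W\|_2\le w$. For $r=2w/\nu$,*
$$\|\Psi_r(L+W)-W\|_\infty\le9w .$$

*Proof.* Since $L\succeq0$ and $\|W\|_2\le r/2$, the matrix $Q=(L+W+rI)^{-1}$ exists and $\|Q\|_2\le2/r$. Put
$$Q_0=(L+rI)^{-1},\qquad \Pi=LQ_0,\qquad R=rQ_0=I-\Pi .$$
The resolvent identity gives $Q=Q_0-Q_0WQ_0+Q_0WQWQ_0$. As $\Psi_r(L+W)=rI-r^2Q$, we obtain
$$
\Psi_r(L+W)-W=r\Pi+(\Pi W\Pi-\Pi W-W\Pi)-RWQWR .
$$

We have $\Pi^2\preceq\Pi\preceq P$. Hence $\|\Pi\|_\infty\le\nu$ and $\|\Pi e_j\|_2\le\sqrt\nu$. The entries of the first term are at most $r\nu=2w$ in magnitude. Those of the bracket are at most $\nu\|W\|_2+2\sqrt\nu\,\|W\|_{\rm col}\le3w$. Finally,
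$$\|WRe_j\|_2\le\|W\|_{\rm col}+\sqrt\nu\,\|W\|_2\le2w/\sqrt\nu ,$$
so the entries of the last term are at most $(2/r)\cdot4w^2/\nu=4w$. ∎

**Lemma A.3.** *If $\hat\Omega$ is symmetric and $N(\hat\Omega-\Omega)\le\delta$, then Step 2 returns a symmetric $\hat K$, supported within the support of $K$, with $\|\hat K-K\|_\infty\le41\delta$.*

*Proof.* We show by induction that $K^t$ is symmetric, is supported within the support of $K$, and satisfies $\|K^t-K\|_\infty\le b_t$. This holds for $t=0$.

Assume it for $t$. Put $F=\hat\Omega-\Omega$ and $W=K^t-K-F$, so that $K^t-\hat\Omega=L+W$. By (B1),
$$\|K^t-K\|_{\rm col}\le\sqrt d\,b_t,\qquad \|K^t-K\|_2\le d\,b_t .$$
Since $\nu d\le\sqrt{\nu d}\le1/36$, Lemma A.2 applies with $w=w_t$. Hence
$$
\|K^t-\Psi_{2w_t/\nu}(L+W)-K\|_\infty=\|F+W-\Psi_{2w_t/\nu}(L+W)\|_\infty\le\delta+9w_t=\tau_t .
$$
Thresholding at $\tau_t$ removes every entry outside the support of $K$, and leaves an error of at most $2\tau_t=b_{t+1}$. This completes the induction.

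Finally, $b_{t+1}=20\delta+b_t/2$, so $b_{t_*}\le40\delta+2^{-t_*}M\le41\delta$. ∎

**Lemma A.4.** *If $\hat K$ is symmetric and $M\|\hat K-K\|_2\le\epsilon<1$, then $\hat K\succ0$ and $|\hat\rho_{ij|S}-\rho_{ij|S}|\le2\epsilon$ for all $i,j,S$.*

*Proof.* By (B3), $(1-\epsilon)K\preceq\hat K\preceq(1+\epsilon)K$. Restrict $K^{-1}$ to $S\cup\{i,j\}$, invert, and let $A$ be the $2\times2$ block indexed by $i,j$. Then $\rho_{ij|S}=-A_{12}/\sqrt{A_{11}A_{22}}$. Define $\hat A$ from $\hat K$ in the same way.

The map $K\mapsto A$ is positively homogeneous and preserves the semidefinite order. Therefore $-\epsilon A\preceq\hat A-A\preceq\epsilon A$. Rescale both matrices so that $A_{11}=A_{22}=1$. Then $\|\hat A-A\|_\infty\le\epsilon$, and
$$
|\hat\rho_{ij|S}-\rho_{ij|S}|\le|\hat\rho_{ij|S}|\,\Big|1-\sqrt{\hat A_{11}\hat A_{22}}\Big|+|\hat A_{12}-A_{12}|\le2\epsilon .\qquad∎
$$

*Proof of Theorem 4.1.* By (B3), $M\ge1$. If $\delta\ge M$, then $\hat K=0$ satisfies the first claim, and the condition on $c$ cannot hold.

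Otherwise $\sqrt{\bar h}\,\lambda<1$, so $\nu p\lambda^2\le\sqrt{\bar h}\,\lambda$. On the event (1), the inequality $\|E\|_{\rm col}\le\sqrt p\,\|E\|_\infty$ gives
$$
\Delta\le C_1\Big(d+3\sqrt{d\bar h}+\bar h\sqrt{\theta/p}\Big)\lambda .
$$
Thus $3M^2\Delta\le\delta$, and Lemmas A.1 and A.3 prove the first claim.

By the support inclusion, $\|\hat K-K\|_2\le41d\delta$. If $c>164Md\delta$, Lemma A.4 shows that every partial correlation is estimated with error below $c/2$. By (B5), all queries with $|S|\le q$ are then answered according to d-separation. The run of PC coincides with the oracle run and returns $\mathcal C_O$. ∎

### A.2. Proof of Theorem 4.2

We construct two Gaussian models and show that their signs are hard to distinguish. We then choose a radial law and marginal transformations that reveal almost nothing beyond the signs.

**Step 1: two Gaussian models.** Put
$$
\sigma^2=\frac2M,\qquad \omega^2=\frac{\sigma^2}{h(h-1)},\qquad v=\frac{\omega^2}{2\sqrt n},\qquad \beta^2=\frac{2\gamma}v .
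$$
For $a\in\{0,1\}$, take independent variables
$$
V\sim N(0,I_h-h^{-1}\mathbf 1\mathbf 1^T),\qquad s\sim N(0,(1+a)v),\qquad \varepsilon\sim N(0,I_2+a\gamma\mathbf 1\mathbf 1^T),
$$
and further independent standard normal variables $\zeta_{bj}$. The vector $G\in\mathbb R^p$ has two distinguished coordinates and $h$ blocks of size $m$:
$$
G_i=\frac{\beta s}{1+a}+\varepsilon_i\quad(i=1,2),\qquad
G_{bj}=V_b+s+\sigma\zeta_{bj}\quad(b\le h,\ j\le m).
$$
Its remaining coordinates are independent standard normal variables. The hidden variables are $V_1,\dots,V_{h-1}$ and $s$. For both values of $a$,
$$
\operatorname{Cov}\big((G_1,G_2)^T\big)=I_2+2\gamma\mathbf 1\mathbf 1^T,\qquad \operatorname{Cov}(G_i,s)=\beta v. \tag{3}
$$

**Step 2: the assumptions hold.** Each block coordinate has variance
$$\kappa=1-h^{-1}+(1+a)v+\sigma^2\in[1/2,2].$$
Standardise all coordinates, which does not change their signs. Then $K$ is block diagonal with blocks
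$$
(1+2\gamma)(I_2+a\gamma\mathbf 1\mathbf 1^T)^{-1},\qquad(\kappa/\sigma^2)I_{hm},\qquad I .
$$
So $d=2$, $I\preceq K\preceq MI$ and $K_{12}=-a\gamma$. For every $S$ we have $\rho_{12|S}=a\gamma/(1+\gamma)$, and all other partial correlations vanish. This gives (B1), (B3), (B5) and property 2.

The vector $V+s\mathbf 1$ has a covariance matrix of norm $1$, because $2vh\le1$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Applying this to the distinguished and the block coordinates gives
$$\|\Sigma\|_2\le2+(m+\sigma^2)/\kappa\le2m+3,$$
which is (B4).

For (B2), write $\Sigma=K^{-1}+\Gamma\Gamma^T$, where the columns of $\Gamma$ span the standardised loadings. Then $L=K\Gamma\Gamma^T\Sigma^{-1}$ has range $K\operatorname{range}(\Gamma)$. This range is the orthogonal sum of two spaces.

- The first consists of the vectors that are supported on the blocks, are constant on each block, and sum to zero.
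- The second is spanned by $(x,x,\mathbf 1_{hm},0)$, where
$$
x=\frac{\beta\sqrt{1+2\gamma}}{(1+a)(1+2a\gamma)}\cdot\frac{\sigma^2}{\sqrt\kappa}\le2\beta\sigma^2 .
$$

A block coordinate therefore has leverage at most $(1-h^{-1})/m+1/(hm)=1/m\le\nu$. Coordinates 1 and 2 have leverage at most
$$
\frac{x^2}{hm}\le\frac{8\gamma\sigma^4}{vhm}=\frac{32\gamma(h-1)\sqrt n}{Mm}\le\nu .
$$
The remaining leverages are zero.

**Step 3: one block is saturated.** In Steps 3 and 4 we use the unstandardised $G$. Write
$$V=\sqrt{1-\sigma^2}\,V'+\sigma V'',$$
with $V'$ and $V''$ independent copies of $V$. Let $b^*$ maximise $|V'_b|$. Obtain $\tilde S$ from $\operatorname{sign}(G)$ by replacing every entry of block $b^*$ with $\operatorname{sign}(V'_{b^*})$. We claim that
$$
\mathbb P\big(\tilde S\ne\operatorname{sign}(G)\big)\le\frac1{100n}. \tag{4}
$$

The variables $g_k=(V'_{2k}-V'_{2k-1})/\sqrt2$, $k\le h/2$, are independent standard normal, and $|V'_{b^*}|\ge\max_k|g_k|/\sqrt2$. For $y\ge0$, integrating the normal density with the bound $(y+u)^2/2\le y^2+u^2$ gives $\mathbb P(|g_k|\ge y)\ge e^{-y^2}/2$. Take $y^2=24\sigma^2\ell=48\ell/M$. By the choice of $h$,
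$$
\mathbb P\big(\max_k|g_k|<y\big)\le\exp(-he^{-y^2}/4)\le e^{-\ell}.
$$

Outside this event, $(1-\sigma^2)(V'_{b^*})^2\ge6\sigma^2\ell$, because $\sigma^2\le1/2$. Given $V'$, each difference $G_{b^*j}-\sqrt{1-\sigma^2}\,V'_{b^*}$ is centred Gaussian with variance at most $3\sigma^2$. So $G_{b^*j}$ and $V'_{b^*}$ differ in sign with probability at most $e^{-\ell}$. The total failure probability is at most $(m+1)e^{-\ell}\le1/(100n)$, which proves (4).

**Step 4: the signs are nearly indistinguishable.** Deleting any one coordinate of $V''$ leaves the covariance matrix
$$
I_{h-1}-\frac{\mathbf 1\mathbf 1^T}h=\Big(I_{h-1}-\frac{\mathbf 1\mathbf 1^T}{h-1}\Big)+\frac{\mathbf 1\mathbf 1^T}{h(h-1)} .
$$
Let $V'''$ be centred Gaussian with the covariance in parentheses. Let $Y=s+\omega\zeta_0$ with $\zeta_0$ standard normal. Take $V'''$ and $\zeta_0$ independent of each other and of everything else.

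Given $V'$, and jointly with $(G_1,G_2)$, the vector $(s+\sigma V''_b)_{b\ne b^*}$ has the law of $Y\mathbf 1+\sigma V'''$. Hence $\tilde S$ can be generated from $(G_1,G_2,Y)$ by a randomisation that does not depend on $a$.

By (3), the law of $(G_1,G_2)$ and the conditional mean of $Y$ given $(G_1,G_2)$ are the same in both models. The conditional variance is some $u\ge\omega^2$ when $a=0$, and $u+v$ when $a=1$. The Kullback–Leibler divergence between the laws of $n$ such triples is therefore
$$
\frac n2\Big\{\frac vu-\log\Big(1+\frac vu\Big)\Big\}\le\frac{nv^2}{4\omega^4}=\frac1{16}.
$$
By Pinsker's inequality and (4), the two laws of the $n\times p$ sign matrix are within total variation distance $1/\sqrt{32}+2/100<1/5$.

**Step 5: the data reveal little beyond the signs.** From now on $G$ is standardised. Choose $\Lambda>0$ such that a standard normal $g$ satisfies $\mathbb P(|\log|g||>\Lambda)\le1/(300np)$. Let $J$ be uniform on $\{1,\dots,150n^2\}$ and independent of everything else. Multiply $G$ and the standardised hidden variables by $e^{3\Lambda J}$. The result is elliptical with a finite second moment, and its latent correlation matrix is unchanged.

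Put $\epsilon=1/(600np)$. Given numbers $u_{jk}\in[0,1/2]$, choose odd increasing bijections $\phi_j$ of $\mathbb R$ such that
$$
\phi_j(e^{3\Lambda k+t})=k+u_{jk}+\epsilon t/\Lambda\qquad(|t|\le\Lambda,\ 1\le k\le150n^2).
$$
The prescribed intervals are disjoint and ordered, and so are their images. Linear interpolation thus completes the definition. Let the observed variables be $X_j=\phi_j(e^{3\Lambda J}G_j)$, and let $\mathcal P_a$ consist of these models as $(u_{jk})$ varies. By Step 2, they have properties 1 and 2.

Now draw the $u_{jk}$ independently and uniformly from $[0,1/2]$, and index the observations by $i\le n$. With probability at least $1-2/300$, the levels $J_i$ are distinct and all $t_{ij}=\log|G^{(i)}_j|$ lie in $[-\Lambda,\Lambda]$. On this event,
$$
X^{(i)}_j=\operatorname{sign}(G^{(i)}_j)\,\big(J_i+u_{jJ_i}+\epsilon t_{ij}/\Lambda\big).
$$

Condition on any values of the $G^{(i)}$ and $J_i$ in this event. The $np$ variables $u_{jJ_i}$ are then independent and uniform. Removing the shifts $\epsilon t_{ij}/\Lambda$ changes their joint law by at most $2np\epsilon=1/300$ in total variation. So the mixture law of the data is within $1/100$ of the law of
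$$
\big(\operatorname{sign}(G^{(i)}_j)\,(J_i+u'_{ij})\big)_{i\le n,\,j\le p},
$$
where the $u'_{ij}$ are fresh independent uniform variables on $[0,1/2]$. This array is a randomisation of the sign matrix that does not depend on $a$.

By Step 4, the mixtures over $\mathcal P_0$ and $\mathcal P_1$ are within total variation distance $1/5+2/100<1/4$. The two average error probabilities of any test thus sum to more than $3/4$, which proves property 3. ∎
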